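# On the Number of Steps of the ε-Steepest-Descent Method for the Sum of a Convex Function and a Concave Function

Claude

*Autonomous unpublished manuscript*

We ask how many steps Polyakova's ε-steepest-descent method needs to bring its stationarity measure below a fixed threshold $a$. The convex and concave terms are $L$-Lipschitz, the initial optimality gap is at most $\Delta$, and $\varepsilon\to0$. With the exact line search of the original method, and $a\le L/8$, the worst case is of order $1/\varepsilon$. This order occurs for a single convex polyhedral function of three variables. It is better to stop at the first point where the ε-directional derivative is attained. With this step, the worst case over all dimensions is asymptotically $\pi^2(L^2/a^2-1/4)\,\Delta/(\varepsilon\ln^2(1/\varepsilon))$ for $a<2L$. If the concave term is absent and $a<L$, it is asymptotically $\sqrt{\Delta\ln(L/a)/\varepsilon}$. We also find the sharp dimension-free error in the energy identity of the convex–concave splitting scheme with Lipschitz terms.

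*Key words:* Quasidifferentiable Functions, ε-Steepest-Descent Methods, Line Search, Worst-Case Complexity, Convex–Concave Splitting.

## 1. Introduction

Steepest descent with exact line search can jam at a kink of a nonsmooth function [11]. Passing to the ε-subdifferential prevents this, but it does not tell us how fast the modified method moves. We study that question for functions

$$f(x)=f_1(x)+f_2(x),$$

where $f_1$ is convex, $f_2$ is concave, and both are finite on the Euclidean space $E_n$. We write $\partial f_2(x)$ for the superdifferential of $f_2$, and for $\varepsilon>0$ we put

$$\partial_\varepsilon f_1(x)=\{v\mid f_1(z)-f_1(x)\ge (v,z-x)-\varepsilon\quad\forall z\in E_n\},$$

$$\sigma_\varepsilon(x)=\max_{w\in\partial f_2(x)}\ \min_{v\in\partial_\varepsilon f_1(x)}\|v+w\|. \tag{1}$$

The zeros of $\sigma_\varepsilon$ are the *ε-inf-stationary* points introduced by Polyakova [9], in whose notation $\sigma_\varepsilon=-a_\varepsilon$.

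Her method starts from a point $x_0$ whose Lebesgue set $\{x\mid f(x)\le f(x_0)\}$ is bounded. It stops if $\sigma_k=\sigma_\varepsilon(x_k)$ is zero. Otherwise it takes $w_k,v_k$ attaining the extrema in (1) at $x_k$, and sets

$$p_k=v_k+w_k,\qquad x_{k+1}=x_k-\tau_kp_k. \tag{2}$$

Here $\tau_k$ minimizes $f(x_k-\tau p_k)$ over $\tau\ge0$; we call this the *exact step*. It is proved in [9] that $\sigma_k\to0$, and no rate is given.

The direction itself suggests a second step. By a standard formula [6, Chapter XI],

$$\max_{v\in\partial_\varepsilon f_1(x)}(v,g)=\inf_{\tau>0}\frac{f_1(x+\tau g)-f_1(x)+\varepsilon}{\tau}. \tag{3}$$

We call $\tau_k$ the *tangent step* if it attains this infimum for $x=x_k$, $g=-p_k$. In both rules, ties are resolved by taking the least minimizer. The exact step gives the greatest decrease available on the ray, so one might expect it to be the better rule. We show that in the worst case it is not.

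Fix positive numbers $L,\Delta,a$. Consider all problems as above, in all dimensions, for which $f_1$ and $f_2$ are $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. Let $K_{\rm ex}(\varepsilon)$ be the largest $N$ such that some run with exact steps on such a problem has

$$\sigma_0,\dots,\sigma_{N-1}\ge a.$$

Define $K_{\rm tan}(\varepsilon)$ in the same way for tangent steps, and $K^0_{\rm tan}(\varepsilon)$ for tangent steps with $f_2=0$.

**Theorem 1.** *The following relations hold as $\varepsilon\to0$.*

(i) *If $a\le L/8$, then*

$$\frac{\Delta}{3200\,\varepsilon}\le K_{\rm ex}(\varepsilon)\le\frac\Delta\varepsilon .$$

*The lower bound holds for one convex polyhedral function on $E_3$ (with $f_2=0$) and one starting point, both independent of $\varepsilon$.*

(ii) *If $a<L$, then*

$$K^0_{\rm tan}(\varepsilon)\sim\sqrt{\frac\Delta\varepsilon\,\ln\frac La}.$$

(iii) *If $a<2L$, then*

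$$K_{\rm tan}(\varepsilon)\sim\pi^2\Big(\frac{L^2}{a^2}-\frac14\Big)\frac{\Delta}{\varepsilon\ln^2(1/\varepsilon)}.$$

We count steps and ignore the cost of solving (1). The examples for (iii) have dimension growing with $1/\varepsilon$, and we do not determine the worst case in a fixed dimension.

The bound $\Delta/\varepsilon$ comes from the fact that each step gains at least $\varepsilon$. For convex functions this goes back to Bertsekas and Mitter [2]; see also [6, Chapter XIII]. A bound of the same order for the difference-of-convex algorithm with nonsmooth terms is given in [1]. We know of no earlier result deciding whether this order is attained by (2), or whether another step improves it.

The tangent step turns out to be a step of the proximal method of [10], with an implicitly chosen parameter. In numerical analysis that method is known as convex–concave splitting [5]. The upper bound in (ii) uses the decrease of the slope along proximal steps, which also underlies the error estimates of [8] for convex gradient flows. A concave term destroys this monotonicity, and most of our work goes into (iii).

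## 2. The tangent step

We begin with a description of the direction (2). It is a convenient form of facts in [6, Chapter XI].

**Theorem 2.** *Let $f$ be bounded below, let $w\in\partial f_2(x)$, and let $p=v+w\ne0$. Then $v$ is the point of $\partial_\varepsilon f_1(x)$ nearest to $-w$ if and only if, for some $\tau>0$, the point $y=x-\tau p$ satisfies*

$$v\in\partial f_1(y),\qquad f_1(x)-f_1(y)-\tau(v,p)=\varepsilon. \tag{4}$$

*In this case the numbers $\tau$ satisfying (4) are exactly the minimizers in (3) for $g=-p$.*

**Proof.** Denote the quotient in (3), with $g=-p$, by $q(\tau)$. A point $v\in\partial_\varepsilon f_1(x)$ is nearest to $-w$ if and only if

$$(v',p)\ge(v,p)\qquad\forall v'\in\partial_\varepsilon f_1(x). \tag{5}$$

*Necessity.* By (3) and (5), $\inf q=-(v,p)$. Clearly $q(\tau)\to\infty$ as $\tau\to0$. Concavity of $f_2$ gives

$$f_1(x-\tau p)\ge\inf f-f_2(x)+\tau(w,p),$$

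so that $\liminf_{\tau\to\infty}q(\tau)\ge(w,p)>-(v,p)$. The infimum is therefore attained. At any minimizer the equality in (4) holds, and it turns the ε-subgradient inequality at $x$ into the subgradient inequality at $y$.

*Sufficiency.* Conditions (4) imply $v\in\partial_\varepsilon f_1(x)$. Testing the ε-subgradient inequality for $v'$ at $y$ gives (5). Finally, $q(\tau)=-(v,p)=\inf q$. ∎

Thus the tangent step exists, and it satisfies

$$f(x_k)-f(x_{k+1})\ge\varepsilon+\tau_k\sigma_k^2. \tag{6}$$

An exact step from the same point gains at least as much. With either rule, the method reaches an ε-inf-stationary point in at most $\Delta/\varepsilon$ steps.

## 3. The convex case

In this section $f_2=0$. Our example begins with a zigzag of the kind found by Wolfe [11]. The parameter $\varepsilon$ does end this zigzag, but it sends the iterates into a second one, whose steps remain of order $\varepsilon$.

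For $x=(s,r,t)\in E_3$ put

$$f^0(x)=s+\max\{2|t|-4r,\ 7|t|-3r,\ |t|\},\qquad f(x)=\max\{f^0(x),\ \|x\|_\infty-10\}.$$

**Theorem 3.** *Let $x_0=(0,-5,1)$ and $0<\varepsilon\le1/400$. With exact steps, $\sigma_k\ge1$ for every $k<1/(100\varepsilon)$.*

**Proof.** We have $f\ge f^0$ everywhere, and $f=f^0$ on the cube $Q=\{\|x\|_\infty\le5\}$. Hence (4) passes from $f^0$ to $f$ when $x,y\in Q$. So does the property of being the first minimum point on a ray, when that point is in $Q$. We may therefore compute with $f^0$, provided that the steps stay in $Q$.

The three expressions in $f^0$ are maximal in the sectors

$$r\le-5|t|,\qquad -5|t|\le r\le2|t|,\qquad r\ge2|t|,$$

respectively. By symmetry we may assume $t>0$ at the start of each step. Put $\theta=\varepsilon/t$.

*First zigzag.* Let $r=-5t$ and $\theta\le3/7$, and take $p=(1,-4,2-\theta)$. The ray $x-\tau p$ reaches third coordinate zero at a point $y$ inside the first sector. There

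$$p\in\partial f^0(y)=\{1\}\times\{-4\}\times[-2,2],$$

and the left side of the equality in (4) is $\theta t=\varepsilon$. So $p$ is the vector in (2).

The derivative of $f^0$ along the ray is negative in the first sector. It equals $1-7\theta$ in the second sector and $1-\theta>0$ in the third.

If $\theta\le1/7$, the step ends with last two coordinates $(-5t',-t')$, where

$$\frac{t'}t=\frac{6-5\theta}{14-5\theta}\in\Big[\frac13,\frac37\Big],\qquad \tau=\frac{t+t'}{2-\theta}\le t.$$

Such steps repeat until $1/7<\theta\le3/7$. The next step then ends with last two coordinates $(2t',-t')$, where

$$t'=\frac{6-5\theta}{2\theta^2}\,\varepsilon\in[10\varepsilon,130\varepsilon],\qquad\tau=\frac{5t+2t'}4\le74\varepsilon .$$

So far the coordinate $s$ has fallen by at most $7/4+74\varepsilon<2$, and all steps lie in $Q$.

*Second zigzag.* Let $r=2t$ and $10\varepsilon\le t\le130\varepsilon$. Now (4) holds for $p=(1,0,1-\theta)$, again at the point where the third coordinate vanishes. The derivative along the ray takes the successive values

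$$\theta-2<0,\qquad-\theta<0,\qquad6-7\theta>0.$$

The step ends with last two coordinates $(2t,-t)$, and $\tau=2t/(1-\theta)\le300\varepsilon$. The same situation therefore recurs, and at least $\lfloor1/(100\varepsilon)\rfloor$ further steps stay in $Q$.

Every vector $p$ above has first coordinate $1$, so its norm is at least $1$. ∎

This function is $8$-Lipschitz, its Lebesgue sets are bounded, and $f(x_0)-\inf f\le32$. Passing to $(\Delta/32)f(32ax/\Delta)$ proves Theorem 1(i).

On the same function, the number of tangent steps is bounded independently of $\varepsilon$.

**Theorem 4.** *Let $f_2=0$, and use tangent steps. If $f$ is polyhedral, the number of steps is less than the number of distinct sets $\partial f(x)$. If $f$ is any $L$-Lipschitz convex function with $f(x_0)-\inf f\le\Delta$, and $N$ steps are made, then*

$$\sigma_{N-1}\le L\Big(1-\frac{N\varepsilon}\Delta\Big)^N. \tag{7}$$

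*Whenever $N\varepsilon<\Delta$, equality holds for some function on $E_1$.*

**Proof.** Let $\mu(x)$ be the least norm of an element of $\partial f(x)$, and put $h_k=f(x_k)-f(x_{k+1})$. By (4) and convexity,

$$h_k=\varepsilon+\tau_k\sigma_k^2\le\mu(x_k)\tau_k\sigma_k.$$

Since $p_k\in\partial f(x_{k+1})$, it follows that

$$\mu(x_{k+1})\le\sigma_k\le(1-\varepsilon/h_k)\,\mu(x_k).$$

So $\mu(x_k)$ decreases strictly, which proves the first assertion. To obtain (7), multiply these inequalities, apply the arithmetic–geometric mean inequality, and use $\sum1/h_k\ge N^2/\Delta$.

For equality, put $q=1-N\varepsilon/\Delta$. Choose points $x_0>\dots>x_N=0$ and an even convex function with slope $Lq^k$ and increment $\Delta/N$ on $[x_{k+1},x_k]$, and with slope $L$ beyond $x_0$. Starting from $x_k$, conditions (4) hold for $v=Lq^{k+1}$ at $y=x_{k+1}$ and at no nearer point. Hence $\sigma_k=Lq^{k+1}$. ∎

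Thus $K^0_{\rm tan}(\varepsilon)$ is the largest $N<\Delta/\varepsilon$ for which the right side of (7) is at least $a$. This gives Theorem 1(ii).

## 4. An upper estimate

We return to the general case. Consider any sequence with $\tau_k>0$ and

$$x_{k+1}=x_k-\tau_kp_k,\qquad p_k=v_k+w_k,\qquad v_k\in\partial f_1(x_{k+1}),\qquad w_k\in\partial f_2(x_k) \tag{8}$$

for $0\le k<N$. Put $T=\sum\tau_k$, and define the linearization errors

$$e_k=f_1(x_k)-f_1(x_{k+1})-\tau_k(v_k,p_k)\ge0,$$

$$d_k=f_2(x_k)-f_2(x_{k+1})-\tau_k(w_k,p_k)\ge0.$$

By Theorem 2, tangent steps satisfy (8) with $e_k=\varepsilon$. We have no control over their sizes, so the next estimate allows arbitrary $\tau_k$. We write $z_+=\max\{z,0\}$.

**Theorem 5.** *There is an absolute sequence $\delta_N\to0$ such that, if $f_1$ and $f_2$ are $L$-Lipschitz, every sequence (8) with $N\ge2$ satisfies*

$$\sum_k(e_k+d_k)\Big(1-\frac{N\tau_k}{T\ln N}\Big)_+\le\frac1{\ln^2N}\Big(\frac{\pi^2}4\sum_k\tau_k\|v_k-w_k\|^2+\delta_NL^2T\Big). \tag{9}$$

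**Proof.** Since $e_k+d_k\le8L^2\tau_k$, only large $N$ need be considered. We apply the subgradient inequalities to points of the path separated by a time $\ell$, and then average over many scales $\ell$.

*One scale.* Put $t_k=\sum_{j<k}\tau_j$ and $I_k=[t_k,t_{k+1})$. Let $v(t),w(t),p(t)$ equal $v_k,w_k,p_k$ on $I_k$ and vanish outside $[0,T)$. For all real $t$ put

$$x(t)=x_0-\int_0^tp,\qquad (A_\ell p)(t)=\frac1\ell\int_t^{t+\ell}p.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb R;E_n)$. The adjoint $A_\ell^*$ is the average over $[t-\ell,t]$.

The function

$$B_k(t)=f_1(x(t))-f_1(x_{k+1})-(v_k,x(t)-x_{k+1})$$

is nonnegative on $\mathbb R$, and by convexity it is at most $e_k$ on $I_k$. Hence

$$\int_{I_k}\big[B_k(t)-B_k(t+\ell)\big]dt\le\int_{I_k\setminus(I_k+\ell)}B_k\le e_k\min\{\ell,\tau_k\}.$$

For $t\in I_k$ we have

$$f_1(x(t))-f_1(x(t+\ell))=\ell\,(v_k,A_\ell p(t))+B_k(t)-B_k(t+\ell).$$

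The integral of the left side over $\mathbb R$ is

$$\ell\,[f_1(x_0)-f_1(x_N)]=\ell\Big[\sum e_k+\langle v,p\rangle\Big].$$

Outside $[0,T)$ only the interval $[-\ell,0]$ contributes, and it contributes at most $L^2\ell^2$ because $\|p(t)\|\le2L$. Therefore

$$\sum e_k(1-\tau_k/\ell)_+\le\langle v,A_\ell p-p\rangle+L^2\ell. \tag{10}$$

For the concave term we use

$$\tilde B_k(t)=f_2(x_k)+(w_k,x(t)-x_k)-f_2(x(t)),$$

which is nonnegative on $\mathbb R$ and at most $d_k$ on $I_k$. For $t\in I_k$,

$$f_2(x(t-\ell))-f_2(x(t))=\ell\,(w_k,A^*_\ell p(t))+\tilde B_k(t)-\tilde B_k(t-\ell).$$

The same integration gives

$$\sum d_k(1-\tau_k/\ell)_+\le\langle w,A^*_\ell p-p\rangle+L^2\ell. \tag{11}$$

*Averaging.* Fix $\gamma>1$. All $o$-terms below depend only on $N$ and $\gamma$. Put

$$\ell_0=\frac{T\ln N}N,\qquad\ell_1=\frac T{\ln^3N},\qquad m=\ln\frac{\ell_1}{\ell_0}\sim\ln N.$$

Add (10) and (11), set $\ell=\ell_1e^{-s}$, and average over $s\in[0,m]$ with the probability density

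$$\psi(s)=2\gamma s^{2\gamma-1}/m^{2\gamma}.$$

The average $A$ of the operators $A_\ell$ has Fourier multiplier $1-b(\omega)+ic(\omega)$, where

$$b=\int_0^m\Big(1-\frac{\sin\ell\omega}{\ell\omega}\Big)\psi(s)\,ds\ge0,\qquad c=\int_0^m\frac{1-\cos\ell\omega}{\ell\omega}\,\psi(s)\,ds.$$

Let $\mathcal E$ be the left side of (9), and put $u=v-w$. Since $\ell_0\le\ell\le\ell_1$, Plancherel's theorem yields

$$\begin{aligned}\mathcal E&\le\big\langle p,\tfrac12(A+A^*)p-p\big\rangle+\big\langle u,\tfrac12(A-A^*)p\big\rangle+2L^2\ell_1\\&\le\int_{\mathbb R}\big(-b\|\hat p\|^2+|c|\,\|\hat u\|\,\|\hat p\|\big)d\omega+2L^2\ell_1,\end{aligned} \tag{12}$$

where the Fourier transform is unitary.

*The multiplier.* We claim that, uniformly in $\omega\neq0$,

$$|c|\le\frac{\pi\gamma+o(1)}m\sqrt b+o(m^{-2}). \tag{13}$$

Put $z=\ln(\ell_1|\omega|)$, $H=2\ln m$ and $\chi(y)=e^{-y}(1-\cos e^y)$. Then

$$|c|=\int_0^m\chi(z-s)\psi(s)\,ds,\qquad 0\le\chi(y)\le2e^{-|y|},$$

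$$\int_{\mathbb R}\chi=\int_0^\infty\frac{1-\cos\theta}{\theta^2}d\theta=\frac\pi2.$$

The values $s>z+H$ contribute at most $4\gamma/m^3$ to $|c|$. If $z\le H^2$, the other values contribute at most $\frac\pi2\psi(H^2+H)$, which is $o(m^{-2})$ because $\gamma>1$.

Suppose that $z>H^2$, and put $\xi=\min\{z/m,1\}$. The values $s\le\min\{z+H,m\}$ satisfy $s\le(1+1/H)\xi m$. Their contribution to $|c|$ is therefore at most $(\pi\gamma+o(1))\xi^{2\gamma-1}/m$.

On the other hand, $\ell|\omega|\ge e^H$ whenever $s\le(1-1/H)\xi m$. Hence

$$b\ge(1-e^{-H})(1-1/H)^{2\gamma}\xi^{2\gamma}.$$

Since $\xi^{2\gamma-1}\le\xi^\gamma$, this proves (13).

*Conclusion.* Insert (13) in (12), and use the inequality $-bX^2+\beta\sqrt b\,XY\le\beta^2Y^2/4$. Both $\|u\|_2^2$ and $\|p\|_2^2$ are at most $4L^2T$, so

$$\mathcal E\ln^2N\le\frac{\pi^2}4\|u\|_2^2+\big(\pi^2(\gamma^2-1)+o(1)\big)L^2T.$$

As $\gamma>1$ is arbitrary, the least nonnegative $\delta_N$ for which (9) always holds tends to zero. ∎

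Now suppose that $N$ tangent steps have $\sigma_k\ge a$. The left side of (9) is at least $N\varepsilon(1-1/\ln N)$. By (6), we have $\sum\tau_k\sigma_k^2\le\Delta$ and $T\le\Delta/a^2$. The parallelogram identity gives

$$\|v_k-w_k\|^2\le4L^2-\sigma_k^2\le(4L^2/a^2-1)\sigma_k^2.$$

Consequently, as $N\to\infty$,

$$\varepsilon N\ln^2N\le(C+o(1))\Delta,\qquad C=\pi^2\Big(\frac{L^2}{a^2}-\frac14\Big). \tag{14}$$

This proves the upper bound in Theorem 1(iii).

## 5. A lower estimate

To show that (14) is sharp, we prescribe the inner products of the subgradients and then build functions having these subgradients. This way of producing worst cases is familiar from performance estimation [4]. The main task is to realize a jump across the diagonal of a matrix of inner products by short vectors. The logarithmic cost of such a jump is known from the triangular projection [7]. Here we need a form adapted to (8), with the exact constant.

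Fix $\eta>0$, and from now on put $m=\ln N$. The $O$- and $o$-terms refer to $N\to\infty$ and may depend on $\eta$.

**Theorem 6.** *For large $N$ there exist an even function $\rho:\mathbb Z\to[0,\infty)$, with $\rho(0)=0$ and $\rho(N)=O(1)$, and vectors $q_k,u_k$ $(k\in\mathbb Z)$ in a real Hilbert space, such that for $|j-k|\le N$*

$$(q_k,q_j)=\rho(N)-\rho(j-k),\qquad(u_k,q_j)=R(j-k),$$

*where*

$$R(j)=\begin{cases}\rho(j)+2,&1\le j\le N,\\0,&j=0,\\-\rho(j)-4/m,&-N\le j\le-1.\end{cases}$$

*Moreover,*

$$\|u_k\|^2\le\Big(\frac{4(1+\eta)}{\pi^2}+o(1)\Big)m^2. \tag{15}$$

**Proof.** *The vectors.* Put $M=(1+\eta)m$ and $\Phi(s)=M/(M-s)$. On $[0,m]$ we have

$$1\le\Phi\le1+1/\eta,\qquad\Phi'=\Phi^2/M,\qquad(\ln\Phi')'=O(1/m). \tag{16}$$

Let $\kappa_\nu=\Phi'(\ln\nu)$, and define

$$\rho(j)=\sum_{\nu=1}^N\frac{\kappa_\nu}{\nu^2}\min\{\nu,|j|\},\qquad S(\omega)=\sum_{\nu=1}^N\frac{\kappa_\nu}{\nu^2}\,\frac{\sin^2(\nu\omega/2)}{\sin^2(\omega/2)}\ \ge\kappa_1>0.$$

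By the formula for the Fejér kernel, the $j$-th Fourier coefficient of $S$ is $\rho(N)-\rho(j)$.

For $1\le j\le N$, the increments $\rho(j)-\rho(j-1)=\sum_{\nu=j}^N\kappa_\nu/\nu^2$ are positive, decreasing, and $O(1/(mj))$. Comparing $\sum_{\nu\le j}\kappa_\nu/\nu$ with $\int_0^{\ln j}\Phi'$, we also get

$$\rho(j)+1\le\Phi(\ln j)+O(1/m). \tag{17}$$

In particular, $\rho(N)=O(1)$.

Extend $R$ so that it is affine on $[N,2N]$ and on $[-2N,-N]$ and vanishes for $|j|\ge2N$. Put $\hat R(\omega)=\sum_jR(j)e^{ij\omega}$. We work in the real Hilbert space of functions $g\in L^2((-\pi,\pi),d\omega/2\pi)$ with $g(-\omega)=\overline{g(\omega)}$. The vectors

$$q_k=\sqrt S\,e^{ik\omega},\qquad u_k=\frac{\hat R}{\sqrt S}\,e^{ik\omega}$$

have the required inner products, and

$$\|u_k\|^2=\frac1\pi\int_0^\pi\frac{|\hat R|^2}S\,d\omega. \tag{18}$$

*The numerator.* Let $1/N\le\omega\le\pi$ and $J=\lceil1/\omega\rceil$. We split the sum

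$$(1-e^{i\omega})\hat R(\omega)=\sum_j\big(R(j)-R(j-1)\big)e^{ij\omega}$$

into three parts.

- For $-J<j\le J$ the coefficients are nonnegative, with sum $2\rho(J)+2+4/m$.
- On each of the ranges $J<j\le N$ and $-N<j\le-J$ they are monotone and $O(1/(mJ))$. By Abel summation these ranges contribute $O(1/(mJ\omega))=O(1/m)$.
- On each of the two outer ranges they are constant and $O(1/N)$. These ranges contribute $O(1/(N\omega))$.

In view of (17),

$$\sin(\omega/2)\,|\hat R(\omega)|\le\Phi(\ln J)+O\Big(\frac1m+\frac1{N\omega}\Big). \tag{19}$$

*The main frequencies.* Let $m/N\le\omega\le1/m$. We use the classical identity

$$\sum_{\nu=1}^\infty\frac{\sin^2(\nu\omega/2)}{\nu^2}=\frac{\omega(2\pi-\omega)}8 .$$

The terms with $\nu$ outside the interval $[1/(m\omega),m/\omega]$ have sum $O(\omega/m)$. This interval lies in $[1,N]$, and on it $\kappa_\nu=(1+o(1))\Phi'(\ln J)$ by (16). Therefore

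$$\sin^2(\omega/2)\,S(\omega)\ge(1-o(1))\frac{\pi\omega}4\Phi'(\ln J).$$

Together with (19) and the relation $\Phi^2/\Phi'=M$, this gives

$$\frac{|\hat R|^2}S\le(1+o(1))\frac{4M}{\pi\omega},$$

uniformly in $\omega$. These frequencies contribute at most $(4+o(1))Mm/\pi^2$ to (18).

*The remaining frequencies.* For $0<\omega\le\pi$ put $\Lambda=\min\{N,\pi/\omega\}$. By (19) and the trivial bound $|\hat R|=O(N)$, we have $|\hat R|=O(\Lambda)$. Each term of $S$ with $\nu\le\Lambda$ is at least $4/(\pi^2M)$. Hence $|\hat R|^2/S=O(m\Lambda)$. The integral of this bound over $(0,m/N)\cup(1/m,\pi)$ is $O(m\ln m)$, and (15) follows. ∎

**Theorem 7.** *Let $0<a<2L$, and put*

$$\varepsilon_N=\frac{\pi^2(L^2-a^2/4)}{(1+2\eta)\ln^2N}.$$

*For all large $N$ there is a problem in dimension at most $2N+5$, with $L$-Lipschitz terms, bounded Lebesgue sets and*

$$f(x_0)-\inf f\le N(a^2+2\varepsilon_N),$$

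*for which the first $N$ tangent steps with $\varepsilon=\varepsilon_N$ are uniquely determined and have $\tau_k=1$, $\sigma_k=a$.*

**Proof.** Write $\varepsilon=\varepsilon_N$. Take the span of the vectors $q_k,u_k$, $-1\le k\le N$, and adjoin a unit vector $\bar e$ orthogonal to it. For large $N$ we have $\varepsilon\rho(N)<a^2$, so we may define

$$p_k=\sqrt{a^2-\varepsilon\rho(N)}\;\bar e+\sqrt\varepsilon\,q_k,\qquad v_k=\frac{p_k+\sqrt\varepsilon\,u_k}2,\qquad w_k=\frac{p_k-\sqrt\varepsilon\,u_k}2.$$

Then $\|p_k\|=a$ and $(u_k,p_k)=0$. By (15), for large $N$,

$$\|v_k\|^2=\|w_k\|^2=\tfrac14\big(a^2+\varepsilon\|u_k\|^2\big)<L^2.$$

For $|j-k|\le N$ we have

$$(v_k,p_j)=\frac{a^2}2+\frac\varepsilon2(R-\rho)(j-k),\qquad(w_k,p_j)=\frac{a^2}2-\frac\varepsilon2(R+\rho)(j-k).$$

Put $\alpha=a^2/2+\varepsilon$ and $\beta=a^2/2+\varepsilon/m$. The definition of $R$ gives

$$(v_k,p_j)=\alpha\quad(j>k),\qquad(v_k,p_k)=\alpha-\varepsilon,\qquad(v_k,p_j)<\alpha\quad(j<k), \tag{20}$$

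$$(w_k,p_j)<\beta\quad(j\ge k),\qquad(w_k,p_j)>\beta\quad(j<k). \tag{21}$$

Let $x_0=0$ and $x_{j+1}=x_j-p_j$ for $0\le j<N$.

*The concave term.* Define

$$f_2(x)=\min_{0\le k\le N}\{-k\beta+(w_k,x-x_k)\}.$$

Summing (21) between $k$ and $j$ shows that the minimum at $x_j$ is attained only for $k=j$. Thus

$$f_2(x_j)=-j\beta,\qquad\partial f_2(x_j)=\{w_j\}.$$

*The convex term.* For $-1\le k<N$ put

$$\lambda_k(x)=-(k+1)\alpha+(v_k,x-x_{k+1}).$$

By (20), $\lambda_k(x_j)\le-j\alpha$, with equality when $j\ge k+1$. Define

$$f_1(x)=\max\Big\{\max_k\lambda_k(x),\ \ -N(\alpha+\beta)-f_2(x),\ \ L\|x\|-C_0\Big\},$$

where $C_0$ is so large that the last expression is at most $-j\alpha$ at every $x_j$. The function $f_1$ is convex and $L$-Lipschitz, and $f_1(x_j)=-j\alpha$.

The second expression ensures that $f\ge-N(\alpha+\beta)$, while $f(x_0)=0$. This gives the stated bound on the gap. The third expression makes the Lebesgue sets bounded, because the Lipschitz constant of $f_2$ is less than $L$.

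*The steps.* The affine minorant $\lambda_k$ touches $f_1$ at $x_{k+1}$, so $v_k\in\partial f_1(x_{k+1})$. By (20),

$$f_1(x_k)-f_1(x_{k+1})-(v_k,p_k)=\varepsilon.$$

Since $w_k$ is the only supergradient at $x_k$, Theorem 2 shows that $p_k$ is the vector in (2). It also shows that $\tau=1$ is a minimizer in (3).

The minorant $\lambda_{k-1}$ touches $f_1$ at both $x_k$ and $x_{k+1}$, so $f_1$ is affine between these points. For $0<\tau\le1$ the quotient in (3) is therefore $-\alpha+\varepsilon/\tau$. This is strictly decreasing, so $\tau=1$ is the least minimizer. ∎

Given a small $\varepsilon$, take

$$N=\Big\lfloor\frac{C\Delta}{(1+3\eta)\,\varepsilon\ln^2(1/\varepsilon)}\Big\rfloor,$$

with $C$ as in (14). Replace the functions of Theorem 7 by $hf_1(x/h)$ and $hf_2(x/h)$, where $h=\varepsilon/\varepsilon_N$. This changes the parameter of the method to $\varepsilon$ and preserves $L$ and the numbers $\sigma_k$. The initial gap becomes at most

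$$N\varepsilon\Big(\frac{a^2}{\varepsilon_N}+2\Big)=\Big(\frac{1+2\eta}{1+3\eta}+o(1)\Big)\Delta,$$

which is less than $\Delta$ for small $\varepsilon$. Hence $K_{\rm tan}(\varepsilon)\ge N$. Since $\eta>0$ is arbitrary, the proof of Theorem 1 is complete.

We close with a consequence for constant steps. In that case (8) is the convex–concave splitting scheme for the gradient flow of $f$, and $\sum(e_k+d_k)$ is the error in its energy identity. When $f_2=0$ this error is $O(L^2T/N)$; compare [8]. A nonsmooth concave term makes the convergence only logarithmic. The result may be viewed as a quantitative form of the chain rule for convex functions along curves [3, Lemme 3.3].

**Theorem 8.** *Let $f_1$ and $f_2$ be $L$-Lipschitz, and let (8) hold with $\tau_k=\tau=T/N$. Then*

$$0\le f(x_0)-f(x_N)-\sum_{k<N}\frac{\|x_{k+1}-x_k\|^2}\tau\le(\pi^2+o(1))\frac{L^2T}{\ln^2N},$$

*where the term $o(1)$ depends only on $N$. No constant smaller than $\pi^2$ is valid uniformly in the dimension.*

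**Proof.** The middle expression is $\sum(e_k+d_k)$. The upper bound follows from (9) and $\|v_k-w_k\|\le2L$. In the example of Theorem 7 we have $T=N$ and $\sum e_k=T\varepsilon_N$. Taking $a$ and $\eta$ arbitrarily small shows that the constant cannot be lowered. ∎
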